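\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{{\mathbb D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Ent}{{\mathbb H}}
\newcommand{\ball}{{\cal M}_R}
\newcommand{\Hv}{{\cal H}}
\newcommand{\Lt}{{\cal L}}
\newcommand{\poly}{\mathrm{poly}}
\newenvironment{pf}{\par\emph{Proof:}\ }{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{Minimax Redundancy Prefix Coding over Relative Entropy Balls of Any Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on $M$ symbols is known only to lie within relative entropy $R$ of a nominal distribution, and a prefix code over a fixed alphabet is to minimize the worst average redundancy. Baer, Rezaei, and Charalambous related this problem to exponential Huffman coding when a certain equation has a root. That equation can have no root, and we show that a root can also give a suboptimal code. We solve the problem for every nominal distribution and every radius. Given exact real arithmetic and scalar root finding, an optimal code is found with $O(M^2\log^4 M)$ operations and $O(M^2)$ monotone scalar equations. For rational data, a code within $\epsilon$ of optimal is found in time polynomial in the input length and $\log(1/\epsilon)$. The same holds for the Gawrychowski-Gagie utility. For that utility, with binary codes and $M\geq3$, one list of at most $M-2$ codes contains an optimum for every radius, and $M-4$ codes can be necessary.
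\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

Huffman's algorithm minimizes redundancy when the source distribution is known. When only an estimate $\mu$ is available, one can instead guard against every distribution near it. Let the input alphabet be $\{1,\ldots,M\}$ with $M\geq2$, and let $\mu_1\geq\cdots\geq\mu_M>0$. The true distribution $\nu$ belongs to
\[
\ball=\{\nu:\KL(\nu\|\mu)\leq R\},\quad
\KL(\nu\|\mu)=\sum_i\nu_i\log\frac{\nu_i}{\mu_i},
\]
where $R\geq0$ and logarithms are natural. We write $\Ent(\nu)$ for entropy and $\omega^{(k)}$ for the point mass at $k$.

The code alphabet has a fixed size $D\geq2$, and $\kappa=\log D$. A \emph{code} is a vector $\ell$ of positive integers with $\sum_iD^{-\ell_i}\leq1$. Its pointwise redundancies relative to $\mu$, in nats, are
\[
f_i=\kappa\ell_i+\log\mu_i .
\]
Every objective below is nondecreasing in each length. Contracting the nodes of a code tree that have only one child leaves a tree of depth less than $M$. We therefore consider only codes whose lengths are at most $M$.

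\subsection{Objectives}

We study the two average-case objectives of \cite{BRC}, measured here in nats.

{\it Minimax Redundancy}: Minimize over codes
\begin{align}
A(\ell)&=\max_{\nu\in\ball}\left(\kappa\E_\nu(\ell)-\Ent(\nu)\right)\nonumber\\
&=\max_{\nu\in\ball}\left(\KL(\nu\|\mu)+\E_\nu(f)\right).\label{A}
\end{align}

{\it Gawrychowski-Gagie Utility} \cite{GG}: Here the code is not charged for the error in the estimate, and one minimizes
\begin{equation}
G(\ell)=\max_{\nu\in\ball}\E_\nu(f).\label{G}
\end{equation}

Even evaluating these objectives involves transcendental equations, so we use two models of computation. In the \emph{exact model}, real arithmetic, comparison, $\exp$, and $\log$ each count as one operation. As in \cite{BRC}, scalar root finding is also available: it returns the least zero of a continuous nondecreasing function on a closed half-line, or reports that there is none. We count these calls separately. An equation is \emph{short} if its function takes $O(1)$ operations to evaluate, and \emph{long} if it takes $O(M)$. The second model is the ordinary Turing machine.

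\begin{theorem}\label{main}
Fix $D\geq2$ and let $N=\lceil(M-1)/(D-1)\rceil$.
\begin{enumerate}
\item[(a)] For every $\mu$ there is a list of at most $\max(1,N-1)$ codes that contains a minimizer of $G$ for every $R\geq0$, and a minimizer of $A$ for every $R\leq-\log\mu_1$. In the exact model, the list and a minimizer of $G$ for a given $R$ are found with $O(M^2)$ operations and $O(M)$ long equations.
\item[(b)] For $D=2$ and $M\geq6$, the bound in (a) is $M-2$, and there is a $\mu$ for which any such list has at least $M-4$ codes. This holds for either objective, using only radii $R<-\log\mu_1$.
\item[(c)] For every $\mu$ and every $R\geq0$, a minimizer of $A$ is found in the exact model with $O(M^2\log^4M)$ operations, $O(M)$ long equations, and $O(M^2)$ short equations.
\item[(d)] For rational $\mu$, $R$, and $\epsilon\in(0,1)$, a Turing machine finds a code within additive error $\epsilon$ of the minimum of $A$, or of $G$, in time polynomial in the input length and $\log(1/\epsilon)$.
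\end{enumerate}
\end{theorem}

Section~\ref{sec:gg} proves (a) and (b), Section~\ref{sec:red} proves (c), and Section~\ref{sec:bits} proves (d). We do not claim that arbitrarily close objective values can be compared exactly in polynomial time on a Turing machine.

\subsection{Literature Review}

The closest work is that of Baer, Rezaei, and Charalambous \cite{BRC}, which follows a study of minimax average length \cite{CR}. They identify the worst source for a given code as an exponential tilt of $\mu$, provided that some tilt has divergence exactly $R$. They then propose exponential Huffman coding, with the exponent chosen by root finding. For (\ref{A}), they leave untreated the radii beyond the reach of the tilts. We cover those radii. We also replace the root-finding rule, which Section~\ref{sec:gg} shows to be insufficient even for small balls. We know of no earlier polynomial-time method that minimizes (\ref{A}) or (\ref{G}) for arbitrary $R$.

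The exponential objective is due to Nath \cite{Nath}. For a fixed exponent it is minimized by the algorithm of \cite{HKT,Parker,Humblet}. Baer \cite{Baer} studied its dependence on the exponent, in particular the limit of large exponents, which is the minimax pointwise problem of \cite{DS}. Gawrychowski and Gagie \cite{GG} solved (\ref{G}) over the whole simplex. Total variation balls are treated in \cite{CCL}, for average length with real-valued lengths.

Several of our tools are standard. Lemma~\ref{dual} rests on the usual variational formula for relative entropy, used also in \cite{BRC}. Lemma~\ref{edge} uses the fact, due to Hillestad and Jacobsen \cite{HJ}, that a linear program with one reverse convex constraint has an optimum on an edge; we prove the case needed. The resulting constraints have two variables each, and such monotone systems can be optimized by minimum cuts \cite{HN}. We use instead a dynamic program in the spirit of those for covering problems on a line \cite{HT}, together with the weighted-median search of \cite{JM}. The new ingredients are the interlacing of merged weights (Lemma~\ref{interlace}), the formula for $A$ at all radii (Lemma~\ref{edge}), and the monotonicity (\ref{monge}) that makes the dynamic program exact.

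\section{Gawrychowski-Gagie Coding}\label{sec:gg}

We begin with (\ref{G}). For a code $\ell$ and $\beta>0$, put
\begin{align*}
\Lambda_\ell(\beta)&=\log\sum_i\mu_ie^{\beta f_i}
=\log\sum_i\mu_i^{1+\beta}D^{\beta\ell_i},\\
\nu^\circ_i(\beta)&=\mu_ie^{\beta f_i-\Lambda_\ell(\beta)},\qquad
d_\ell(\beta)=\KL(\nu^\circ(\beta)\|\mu),\\
F_\ell(\beta)&=(R+\Lambda_\ell(\beta))/\beta .
\end{align*}
Since $d_\ell=\beta\Lambda_\ell'-\Lambda_\ell$, we have $d_\ell'=\beta\Lambda_\ell''\geq0$, with strict inequality unless $f$ is constant. Also $d_\ell$ extends continuously to $d_\ell(0)=0$, and
\begin{equation}
F_\ell'(\beta)=(d_\ell(\beta)-R)/\beta^2.\label{deriv}
\end{equation}

\begin{lemma}\label{dual}
We have $G(\ell)=\inf_{\beta>0}F_\ell(\beta)$. For $R>0$, this value is $F_\ell(\beta)$ if $d_\ell(\beta)=R$, and is $\max_if_i$ if there is no such $\beta$. Moreover, $A(\ell)\leq R+G(\ell)$. Equality holds unless $\ball$ contains a $\nu$ with $\E_\nu(f)=\max_if_i$, and it always holds if $R\leq-\log\mu_1$.
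\end{lemma}

\begin{pf}
For $\nu\in\ball$,
\[
0\leq\KL(\nu\|\nu^\circ(\beta))=\KL(\nu\|\mu)-\beta\E_\nu(f)+\Lambda_\ell(\beta).
\]
Thus $G(\ell)\leq F_\ell(\beta)$, and $\nu^\circ(\beta)$ gives equality if $d_\ell(\beta)=R$. If $d_\ell<R$ throughout, the limit of $\nu^\circ(\beta)$ as $\beta\to\infty$ lies in $\ball$ and is supported where $f$ is largest. Then $G(\ell)=\max_if_i=\lim_{\beta\to\infty}F_\ell(\beta)$. If $R=0$, then $G(\ell)=\E_\mu(f)=\lim_{\beta\to0}F_\ell(\beta)$.

By (\ref{A}), $A\leq R+G$, with equality if some maximizer in (\ref{G}) has divergence $R$. A maximizer $\nu$ of smaller divergence is a local maximizer of a linear function on the simplex, so $\E_\nu(f)=\max_if_i$. Suppose also that $R\leq-\log\mu_1$, and take $k$ with $f_k$ largest. Since $\KL(\omega^{(k)}\|\mu)\geq R$, the segment from $\nu$ to $\omega^{(k)}$ contains a maximizer of divergence $R$.
\end{pf}

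The rule of \cite{BRC} looks for a pair $(\ell,\beta)$ in which $\ell$ minimizes $\Lambda_\ell(\beta)$ and $d_\ell(\beta)=R$. Such a code need not be optimal. Take $D=2$, $\mu=(10,7,7,1)/25$, $\ell=(1,2,3,3)$, and $\ell'=(2,2,2,2)$. These are the only sorted codes with Kraft sum $1$. With $p=1+\beta$,
\[
e^{\Lambda_\ell(\beta)}-e^{\Lambda_{\ell'}(\beta)}
=2^\beta(2^\beta-1)\left[2^\beta(\mu_3^p+\mu_4^p)-\mu_1^p\right].
\]
The bracket vanishes at $\beta=1$. By monotonicity of power means, $\ell$ is the exponential optimum for $\beta\leq1$, and $\ell'$ is for $\beta\geq1$.

At $\beta=1$ the two tilts are $(50,49,98,2)/199$ and $(100,49,49,1)/199$. Hence $d_\ell(1)\approx0.116$ and $d_{\ell'}(1)\approx0.041$, while $d_{\ell'}(\infty)=\log(5/2)$. For each $R\in(d_{\ell'}(1),d_\ell(1))$, the rule therefore accepts both $\ell$, with some $\beta<1$, and $\ell'$, with some $\beta>1$. At $R=d_{\ell'}(1)$, however, (\ref{deriv}) gives
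\[
G(\ell')=F_{\ell'}(1)=F_\ell(1)>G(\ell),
\]
and likewise $G(\ell)>G(\ell')$ at $R=d_\ell(1)$. Both inequalities persist nearby, since $G$ is concave, hence continuous, in $R>0$. So neither the smaller nor the larger root is always correct. The same applies to $A$, which equals $R+G$ at these radii.

We must therefore examine all exponents, and we now show that they produce few codes. Add at most $D-2$ symbols of weight zero, so that there are $N(D-1)+1$ leaves. For $p\geq1$ and a multiset $Y$ of nonnegative weights, let
\[
V_p(Y)=\min_\ell\Big(\sum_iy_i^pD^{(p-1)\ell_i}\Big)^{1/p},
\]
where $\ell$ ranges over leaf depths of $D$-ary trees. For the padded weights $\mu$ and $p=1+\beta$, this is $\min_\ell e^{\Lambda_\ell(\beta)/p}$. The exponential Huffman theorem \cite{HKT,Parker,Humblet}, applied to the weights $y_i^p$, says the following. If $|Y|\equiv1\pmod{D-1}$ and $|Y|\geq D$, then $V_p(Y)$ is unchanged when the $D$ smallest weights $y_1\leq\cdots\leq y_D$ are replaced by
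\begin{equation}
\phi_p(y)=D\Big(\frac1D\sum_{i=1}^Dy_i^p\Big)^{1/p}.\label{merge}
\end{equation}
Consequently $N$ such merges build an optimal tree. We break ties by taking leaves first, in a fixed order, and then merged nodes in order of creation. Two queues implement this in $O(M)$ operations \cite{vL}.

On this scale the leaf weights do not depend on $p$. By the power mean inequality, $\phi_p(y)$ is nondecreasing in $p$ and in $y$ (ordered coordinatewise), and
\begin{equation}
y_1+\cdots+y_D\leq\phi_p(y)\leq Dy_D.\label{sandwich}
\end{equation}
Call any family of merging rules with these properties \emph{regular}. Let $u_k(p)$ be the weight created by merge $k$, and let $m_k(p)$ be the number of leaves removed by the first $k$ merges.

\begin{lemma}\label{interlace}
For a regular family, each $u_k$ is nondecreasing in $p$, and
\begin{equation}
u_k(p)\leq u_{k+1}(q)\quad\text{for all }p,q\text{ and }1\leq k<N.\label{inter}
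\end{equation}
Each $m_k$ is nondecreasing and changes at most once. The numbers $m_k$ determine the code, and at most $\max(1,N-1)$ codes occur.
\end{lemma}

\begin{pf}
A new node weighs at least as much as its children and loses all ties. Nodes are thus removed in sorted order, with ties resolved as specified. Let their weights be $z_1(p)\leq z_2(p)\leq\cdots$. The first $Dk$ of these are the $Dk$ smallest members of the multiset $Y_k(p)$ formed by all leaf weights and $u_1(p),\ldots,u_{k-1}(p)$. Furthermore,
\[
u_k(p)=\phi_p\left(z_{D(k-1)+1}(p),\ldots,z_{Dk}(p)\right).
\]
Order statistics are monotone, so induction on $k$ shows that $u_k$ is nondecreasing in $p$.

Suppose (\ref{inter}) holds for all indices below $k$. Then $Y_k(p)$ is termwise at most $Y_{k+1}(q)$ with $u_1(q)$ deleted. Deleting one member shifts ranks by at most one, so $z_{Dk}(p)\leq z_{Dk+1}(q)$. By (\ref{sandwich}),
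\[
u_k(p)\leq Dz_{Dk}(p)\leq Dz_{Dk+1}(q)\leq u_{k+1}(q),
\]
which proves (\ref{inter}).

The leaf of rank $t$ and weight $y$ is removed in position
\[
t+|\{k:u_k(p)<y\}|.
\]
This position is nonincreasing in $p$. By (\ref{inter}), any two of its values differ by at most one. A leaf counted by $m_k(q)$ but not by $m_k(p)$ must then have position $Dk+1$ at $p$, so there is at most one such leaf. Hence $m_k$ is nondecreasing and changes at most once.

Leaves are removed in a fixed order, and merged nodes in order of creation. Thus $m_1,\ldots,m_N$ determine the children in every merge. Finally, $m_1=D$ and $m_N=N(D-1)+1$ never change, which leaves at most $\max(0,N-2)$ changes.
\end{pf}

\emph{Proof of Theorem~\ref{main}(a):}
Let ${\cal S}$ be the list of codes produced by (\ref{merge}) for $p\geq1$. Lemma~\ref{interlace} bounds its size. By Lemma~\ref{dual},
\begin{align*}
\min_\ell G(\ell)&=\inf_{\beta>0}\min_\ell F_\ell(\beta)\\
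&=\inf_{\beta>0}\min_{\ell\in{\cal S}}F_\ell(\beta)=\min_{\ell\in{\cal S}}G(\ell),
\end{align*}
and $A=R+G$ when $R\leq-\log\mu_1$.

To construct ${\cal S}$, first run the algorithm at $p=1$. For each symbol $i$, let $k$ be the number of merged weights below $\mu_i$. If $k\geq1$, find the least root, if any, of $u_k(p)=\mu_i$. This is a long equation, as $u_k$ is continuous and nondecreasing. The position of leaf $i$ is constant before this root and constant from the root on; without a root it never changes. Runs at $p=1$ and at these roots therefore produce all of ${\cal S}$. By Lemma~\ref{dual}, evaluating $G$ on each member takes at most one more long equation. \hfill$\blacksquare$

\smallskip
\emph{Proof of Theorem~\ref{main}(b):}
We first construct weights with many exponential optima, and then make each of these optimal at some radius.

Let $n=M-2$ and fix $1=p_0<p_1<\cdots<p_{n-2}=2$. Set $(a_1,a_2,a_3)=(2,3,4)$, $u_0\equiv4$, and $u_1(p)=\phi_p(2,3)$. For $1\leq k\leq n-3$, define $a_{k+3}=u_k(p_k)$ and
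\[
u_{k+1}=\phi_p\left(\max\{u_{k-1},a_{k+2}\},\min\{u_k,a_{k+3}\}\right).
\]
Let $I_k=u_k([1,2])$, so that $a_{k+3}\in I_k$. We claim that each $I_k$ lies strictly below $I_{k+1}$, and that $u_k$ is strictly increasing for $k\geq1$. Initially $I_0=\{4\}$ and $I_1\subset(4,6)$. If $I_{k-1}$ lies below $I_k$, the first argument above is smaller than the second. Then $u_{k+1}$ is strictly increasing and $I_{k+1}\subset(2a_{k+2},2a_{k+3})$. The set $I_k$ lies below $2a_{k+2}$, by the previous step or, for $k=1$, because $6<8$. This proves the claim.

For $p\in(p_t,p_{t+1})$ with $0\leq t\leq n-3$, merging the weights $a_1,\ldots,a_n$ thus removes distinct weights in the order
\[
a_1,a_2,a_3,\{u_1,a_4\},\ldots,\{u_{n-3},a_n\},u_{n-2},
\]
where $a_{k+3}$ precedes $u_k$ exactly when $k\leq t$. Pair consecutive terms and read down from the root. Leaf $a_{k+3}$ has depth $n-2-k$ if $k>t$, and depth $n-1-k$ if $k=t\geq1$. The $n-2$ codes are therefore distinct.

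Now let $\mu_1=\frac35(1-\eta)$ and $\mu_2=\frac25(1-\eta)$, and divide mass $\eta$ among the other symbols in proportion to $a_n,\ldots,a_1$. For small $\eta$ these symbols are merged first. For $1+\beta\in(p_t,p_{t+1})$ we obtain a code $\ell^t$ that begins with $(1,2)$. It is the only minimizer of $\Lambda_\ell(\beta)$. Indeed, when weights are positive and distinct, an exchange argument puts the two smallest at the deepest level of every optimal tree, and induction applies after merging them.

Let $d^0$ be the function $d_\ell$ for the distribution $(\frac35,\frac25)$ and lengths $(1,2)$. It is strictly increasing. Choose $\beta_t$ with $1+\beta_t\in(p_t,p_{t+1})$, and let
\[
R_t=d^0(\beta_t)\leq\beta_t\log(4/3)<-\log\mu_1.
\]
Consider, at radius $R_t$, the finitely many codes $\ell\neq\ell^t$ with Kraft sum $1$, and let $\eta\to0$.

If $\ell$ begins with $(1,2)$, then $d_\ell\to d^0$ pointwise, so $d_\ell=R_t$ has a root $\beta$ tending to $\beta_t$. For small $\eta$,
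\[
G(\ell)=F_\ell(\beta)>F_{\ell^t}(\beta)\geq G(\ell^t).
\]
Otherwise, use the worst source $\nu$ for $\ell^t$. By the same convergence, it tends to a distribution on symbols $1$ and $2$ with odds $\frac32(\frac34)^{\beta_t}>1$. Since $\ell$ begins with neither $(1,2)$ nor $(1,1)$, we have $\E_\nu(\ell)>\E_\nu(\ell^t)$ for small $\eta$. Again $G(\ell)>G(\ell^t)$.

Thus, for one small $\eta$ and all $t$, the only optimal code at $R_t$ with Kraft sum $1$ is $\ell^t$. A code optimal at two of these radii could be shortened to one with Kraft sum $1$ that is optimal at both, which is impossible. So $n-2=M-4$ codes are needed for $G$, and also for $A=R+G$. \hfill$\blacksquare$

\section{Minimax Redundancy Coding}\label{sec:red}

We return to (\ref{A}), now with $R$ unrestricted. Exponential Huffman codes no longer suffice. For example, let $D=2$ and $\mu=(2^{-1},2^{-2},\ldots,2^{1-M},2^{1-M})$. Since $\Lambda_\ell(\beta)\geq\beta\E_\mu(f)\geq0$, the only exponential optimum, for every $\beta$, is $\ell_i=-\log_2\mu_i$. It has $f=0$, and so $A(\ell)=R$ for all $R\leq(M-1)\log2$. A fixed-length code has $A\leq\lceil\log_2M\rceil\log2$.

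Call symbol $i$ \emph{heavy} if $\omega^{(i)}\in\ball$, and \emph{light} otherwise. Denote the two sets by $\Hv$ and $\Lt$. For $i\in\Hv$ and $j\in\Lt$, put
\[
r_i=R+\log\mu_i\geq0,\qquad s_j=-R-\log\mu_j>0.
\]
The distribution $\nu=(\rho\,\omega^{(i)}+\omega^{(j)})/(1+\rho)$ satisfies
\begin{equation}
(1+\rho)\left(\KL(\nu\|\mu)-R\right)=s_j-r_i\rho-g(\rho),\label{onedge}
\end{equation}
where $g(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho$. The function $g$ increases from $0$ to $\infty$, with $g'(\rho)=\log(1+1/\rho)$. Hence the short equation
\begin{equation}
r_i\rho+g(\rho)=s_j\label{rho}
\end{equation}
has a unique root $\rho_{ij}>0$. Let $\nu^{ij}$ be the corresponding distribution. It has divergence $R$ and does not depend on the code. Define
\begin{align}
B(\ell)=\max\Big\{&\max_{i\in\Hv}\kappa\ell_i,\ \ R+\max_{j\in\Lt}f_j,\nonumber\\
&R+\max_{i\in\Hv,\,j\in\Lt}\frac{\rho_{ij}f_i+f_j}{1+\rho_{ij}}\Big\},\label{B}
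\end{align}
omitting maxima over empty sets.

\begin{lemma}\label{edge}
For every code and every $R\geq0$,
\[
A(\ell)=\min\{R+G(\ell),\,B(\ell)\}.
\]
\end{lemma}

\begin{pf}
We first show that $A\leq B$. The function maximized in (\ref{A}) is strictly convex. A maximizer of divergence less than $R$ is a local maximizer on the simplex, and so is a vertex $\omega^{(i)}$. Then $i$ is heavy and $A=\kappa\ell_i\leq B$.

Otherwise $A\leq R+\max_{\nu\in Q}\E_\nu(f)$, where $Q$ is the nonempty compact set of distributions with divergence at least $R$. Among the maximizers over $Q$, choose $\nu$ of greatest divergence. Suppose its support has three or more symbols. Then some nonzero vector $z$ on that support satisfies $\sum z_k=\sum z_kf_k=0$. By strict convexity, a small move along $z$ or $-z$ increases the divergence and preserves $\E_\nu(f)$, a contradiction. The following cases remain.
\begin{itemize}
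\item If the support contains only light symbols, then $\E_\nu(f)\leq\max_{j\in\Lt}f_j$.
\item If it contains only heavy symbols, strict convexity and $\nu\in Q$ force $\nu=\omega^{(i)}$ with $r_i=0$. Then $R+\E_\nu(f)=\kappa\ell_i$.
\item If it consists of a heavy $i$ and a light $j$, then (\ref{onedge}) places $\nu$ between $\omega^{(j)}$ and $\nu^{ij}$. So $\E_\nu(f)\leq\max\{f_j,\E_{\nu^{ij}}(f)\}$.
\end{itemize}
In each case $A\leq B$.

By Lemma~\ref{dual}, it remains to prove $A\geq B$ when some $\nu\in\ball$ has $\E_\nu(f)=\max_kf_k$. The first and third groups of terms in (\ref{B}) are the redundancies under $\omega^{(i)}$ and $\nu^{ij}$, which belong to $\ball$. For light $j$, the segment from $\nu$ to $\omega^{(j)}$ contains a point of divergence $R$, at which the mean of $f$ is at least $f_j$. Thus $A\geq R+f_j$ as well.
\end{pf}

Let $K=\lceil\log_DM\rceil$, and call a code \emph{admissible} if its heavy symbols have length at most $K$. The code with all lengths $K$ has $A\leq\kappa K$, and $A(\ell)\geq\kappa\ell_i$ for heavy $i$. Every minimizer of $A$ is therefore admissible, and Lemma~\ref{edge} gives
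\begin{equation}
\min_\ell A(\ell)=\min\Big\{R+\min_\ell G(\ell),\ \min_{\ell\text{ admissible}}B(\ell)\Big\}.\label{split}
\end{equation}
A code attaining the smaller term minimizes $A$. If $\Hv$ is empty, Theorem~\ref{main}(a) applies. If $\Lt$ is empty, then $A(\ell)=\kappa\max_i\ell_i$ and the fixed-length code is optimal. Assume now that neither is empty.

The coefficients in (\ref{B}) have the following property:
\begin{equation}
\rho_{i'j}/\rho_{ij}\ \text{ is nondecreasing in $j$ whenever }i\leq i'.\label{monge}
\end{equation}
To see this, let $\rho(r,s)$ solve $r\rho+g(\rho)=s$. Implicit differentiation gives $\partial\log\rho/\partial r=-1/(r+g'(\rho))$. Since $r_{i'}\leq r_i$,
\[
\log\frac{\rho_{i'j}}{\rho_{ij}}
=\int_{r_{i'}}^{r_i}\frac{dr}{r+\log\left(1+1/\rho(r,s_j)\right)}.
\]
The quantities $s_j$ and $\rho(r,s_j)$, and hence the integrand, are nondecreasing in $j$. This proves (\ref{monge}).

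\begin{lemma}\label{test}
Given the $\rho_{ij}$ and a number $T$, one can find an admissible code with $B(\ell)\leq T$, or determine that none exists, in $O(M^2\log^3M)$ operations.
\end{lemma}

\begin{pf}
Let $K'$ be the largest $l\in\{1,\ldots,K\}$ with $\kappa l\leq T$. If there is none, no code qualifies. Put $x_{k,l}=\kappa l+\log\mu_k+R-T$, which increases with $l$. We need a code such that, for all $i\in\Hv$ and $j\in\Lt$,
\begin{equation}
\ell_i\leq K',\qquad
-x_{j,\ell_j}\geq\max\{0,\ \rho_{ij}x_{i,\ell_i}\}.\label{system}
\end{equation}

\emph{Separating heavy and light symbols.} Let $b=(b_j)_{j\in\Lt}$ be nonnegative. For heavy $i$, let $\ell_i(b)$ be the largest $l\in\{1,\ldots,K'\}$ such that $\rho_{ij}x_{i,l}\leq b_j$ for all $j$. For light $j$, let $\ell_j(b)$ be the largest $l\in\{1,\ldots,M\}$ such that $b_j\leq-x_{j,l}$. Where no such $l$ exists, use $0$. Let $\Psi(b)=\sum_kD^{-\ell_k(b)}$. If $\Psi(b)\leq1$, then no length is zero, because $M\geq2$. In that case $\ell(b)$ is a code satisfying (\ref{system}).

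Form a matrix with columns $j\in\Lt$. It has a row $v=(i,l)$ for each $i\in\Hv$ and $1\leq l\leq K'$ with $x_{i,l}>0$. This row has entries and price
\[
c_{vj}=\rho_{ij}x_{i,l},\qquad \pi_v=D^{1-l}-D^{-l}.
\]
Order these rows lexicographically, and put a zero row of price zero before them. Let $J_w(b)=\{j:c_{wj}>b_j\}$. The rows $w=(i,l)$ with $J_w(b)\neq\emptyset$ are exactly the pairs with $\ell_i(b)<l\leq K'$. Telescoping gives
\begin{equation}
\Psi(b)=|\Hv|D^{-K'}+\sum_{j\in\Lt}D^{-\ell_j(b)}+\sum_{w:J_w(b)\neq\emptyset}\pi_w.\label{psi}
\end{equation}

Call $b$ an \emph{envelope} if $b_j=\max_{v\in S}c_{vj}$ for a set $S$ of rows containing the zero row. Suppose a code $\ell$ satisfies (\ref{system}). Let $S$ consist of the zero row and those pairs $(i,\ell_i)$ that are rows. Its envelope has $\ell(b)\geq\ell$ coordinatewise, so $\Psi(b)\leq1$.

\emph{Making the cost local.} By (\ref{monge}), for rows $v<w$, both $\{j:c_{wj}\geq c_{vj}\}$ and $\{j:c_{wj}>c_{vj}\}$ are final segments of $\Lt$, possibly empty. For arbitrary rows $v,w$, the set $\{j:c_{wj}>c_{vj}\}$ is thus an initial or a final segment. If $b$ is an envelope, $J_w(b)$ is an intersection of such sets, and hence an interval.

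Define $\Phi(b)$ as in (\ref{psi}), but charge $\pi_w$ once for every maximal run of consecutive columns in $J_w(b)$. Then
\begin{equation}
\Phi(b)\geq\Psi(b),\ \text{ with equality for envelopes.}\label{runs}
\end{equation}
A run starts at $j$ precisely when $c_{wj}>b_j$ and either $j$ is the first column or $c_{w,j-1}\leq b_{j-1}$. So $\Phi$ is a sum of terms that each involve at most two consecutive coordinates of $b$.

\emph{A shortest path problem.} Build a layered graph with a vertex $(j,v)$ representing the choice $b_j=c_{vj}$. Include all arcs $(j-1,v)\to(j,v)$. For each pair $v<v'$, also include the arc $(j-1,v)\to(j,v')$ if $c_{v',j-1}<c_{v,j-1}$ and $c_{v'j}\geq c_{vj}$. At most one $j$ qualifies for each pair, and binary search finds it.

Every envelope is represented by a path through all the layers. To see this, choose in each column the last row of $S$ attaining the maximum. By the final segment property, the chosen row never decreases. When it changes from $v$ to $v'$, the two inequalities defining an arc hold.

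Assign the terms of $\Phi$ to the vertices and arcs, and find a shortest path through the layers. If (\ref{system}) is satisfied by some code, then an envelope has $\Phi=\Psi\leq1$, so the shortest path costs at most $1$. Conversely, by (\ref{runs}), any path of cost at most $1$ yields a code $\ell(b)$ satisfying (\ref{system}).

\emph{Operation count.} There are $O(M\log M)$ rows, and so $O(M^2\log^2M)$ vertices and arcs. Each value $\ell_j(b)$ takes one binary search. The run charge on an arc $(j-1,v)\to(j,v')$ is the total price of the rows $w$ with
\[
c_{w,j-1}\leq c_{v,j-1}\quad\text{and}\quad c_{wj}>c_{v'j}.
\]
For each $j$, sweep the rows and arcs in order of their values in column $j-1$, taking rows first in ties. Insert each row into a balanced search tree keyed by $c_{wj}$ that stores sums of prices. Each arc is then one range query. The first column needs only the second inequality. The cost is $O(\log M)$ per vertex and arc.
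\end{pf}

\emph{Proof of Theorem~\ref{main}(c):}
Solve the at most $M^2/4$ equations (\ref{rho}). The minimum of $B$ over admissible codes is a possible value of one of the terms in (\ref{B}). These values form $O(M^2\log M)$ increasing lists. There is one for the first group of terms, one for each $j$ in the second, and one for each $(i,\ell_i,j)$ in the third. Each list has at most $M$ entries, and any entry can be computed in $O(1)$ operations.

We seek the least entry that passes the test of Lemma~\ref{test}. As in \cite{JM}, take the median of the remaining part of each list, weighted by the size of that part, and test the weighted median $T$ of these medians. If the test succeeds, record the code and discard all entries at least $T$. Otherwise discard all entries at most $T$. Each round removes at least a quarter of the remaining entries, so there are $O(\log M)$ rounds. The bookkeeping takes $O(M^2\log^2M)$ operations per round.

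The last code recorded minimizes $B$ among admissible codes, and it is found in $O(M^2\log^4M)$ operations. Part (a) and (\ref{split}) complete the proof. \hfill$\blacksquare$

\section{Coding with Finite Precision}\label{sec:bits}

We now prove Theorem~\ref{main}(d). The rounding is arranged so that regularity and (\ref{monge}) continue to hold exactly. Write $\poly$ for a polynomial in the input length and $\log(1/\epsilon)$. An error of $O(\epsilon)$ suffices, since $\epsilon$ can be rescaled. Huffman coding handles $R=0$, so let $R>0$.

Consider $G$ first. Let $W=\poly$ be an integer at least $\kappa M-\log\mu_M$. Then $|f_i|\leq W$ and $d_\ell(\beta)\leq\min(W,2\beta W)$. Put $\beta_0=R/(2W)$ and $\beta_1=\beta_0+R/\epsilon$. By (\ref{deriv}), every code has the following properties:
\begin{itemize}
\item $F_\ell$ is nonincreasing on $(0,\beta_0]$;
\item $|F_\ell'|\leq(W+R)/\beta_0^2$ on $[\beta_0,\beta_1]$;
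\item $F_\ell(\beta)\geq F_\ell(\beta_1)-\epsilon$ for $\beta\geq\beta_1$.
\end{itemize}
Hence there is a uniform rational grid $P\subset[\beta_0,\beta_1]$, with $2^{\poly}$ points, such that
\begin{equation}
\min_{\beta\in P}F_\ell(\beta)\leq G(\ell)+2\epsilon\quad\text{for all }\ell.\label{grid}
\end{equation}
The function $t\mapsto F_\ell(1/t)=Rt+t\Lambda_\ell(1/t)$ is convex. With the bounds above, ternary search evaluates $G(\ell)$ within $O(\epsilon)$ in polynomial time.

Next we round the merging rule. Choose a rational $\delta\leq\mu_M/4$ such that every $\mu_i$ is a multiple of $\delta$. All weights will be multiples of $\delta$, and by (\ref{sandwich}) they are at most $D^N$. For $p=1+\beta$ with $\beta\in P$, let $\iota$ be the index of $\beta$ in $P$ plus $\sum_iy_i/\delta$. Choose a rational $\eta>0$ so that $\eta(\iota+1)\leq\delta$ for all such arguments. Define $\tilde\phi_p(y)$ in three steps:
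\begin{enumerate}
\item Compute, by a fixed procedure, a rational within $\eta/2$ of $\phi_p(y)+\eta\iota$.
\item Round it down to a multiple of $\delta$.
\item Move it to the nearest point of $[\sum_iy_i,\,Dy_D]$.
\end{enumerate}
The first step takes polynomial time even for large $p$, after $y_D$ is factored out of (\ref{merge}). Any increase of the arguments raises $\phi_p(y)+\eta\iota$ by at least $\eta$, so that step is monotone. The other two steps preserve monotonicity. Thus $\tilde\phi$ is regular, and $|\tilde\phi_p-\phi_p|\leq2\delta$. By Lemma~\ref{interlace}, bisection over $P$ on each $m_k$ lists all the codes that $\tilde\phi$ produces, in polynomial time.

Every merge includes a weight of at least $\mu_M$. Therefore $\tilde\phi_p$ is within a factor $e^{\pm\gamma}$ of $\phi_p$, where $\gamma=4\delta/\mu_M$. The function $V_p$ is monotone, homogeneous of degree one, and unchanged by an exact merge. Each rounded merge thus multiplies it by at most $e^\gamma$, and the final weight is at most $e^{N\gamma}V_p(\mu)$. Evaluating the resulting tree with the exact rule increases that weight by at most another factor $e^{N\gamma}$. The code $\tilde\ell$ produced at $\beta$ therefore satisfies
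\[
F_{\tilde\ell}(\beta)\leq\min_\ell F_\ell(\beta)+2N\gamma(1+1/\beta_0).
\]
A choice $\delta=2^{-\poly}$ makes the last term at most $\epsilon$. By (\ref{grid}), evaluating the listed codes and keeping the best minimizes $G$ within $O(\epsilon)$.

For $A$, we first move $R$ away from the points $-\log\mu_k$. If $\KL(\nu\|\mu)\leq(1+\tau)R$ with $0<\tau<1$, convexity puts $\nu'=(1-\tau)\nu+\tau\mu$ in $\ball$. Also
\[
\Ent(\nu')\leq\Ent(\nu)+\tau\log M+h(\tau),
\]
where $h$ is the binary entropy. Enlarging the radius by a factor of at most $1+\tau$ thus changes each $A(\ell)$ by at most $\tau(\kappa M+\log M)+h(\tau)$. Choose $\tau=2^{-\poly}$ to make this at most $\epsilon$.

Among $M+1$ equally spaced radii from $R$ to $(1+\tau)R$, one is at distance at least $\tau R/(2M)$ from every $-\log\mu_k$. Approximate evaluation finds one at distance at least $\tau R/(4M)$. Use that radius from now on, for both terms of (\ref{split}). The sets $\Hv$ and $\Lt$ can then be identified in polynomial time. If either is empty, the fixed-length code or the approximate minimizer of $G$ serves, as in Section~\ref{sec:red}.

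Otherwise, all $r_i$ and $s_j$ lie between $2^{-\poly}$ and $2^{\poly}$. So do the $\rho_{ij}$, by (\ref{rho}) and $0\leq g(\rho)\leq2\sqrt\rho$. For any $\sigma=2^{-\poly}$, bisection therefore yields positive rationals $\tilde\rho_{ij}$ with
\[
\left|\log\tilde\rho_{ij}-\log\rho_{ij}-\sigma ij\right|\leq\sigma/4 .
\]
Consider the mixed difference of the logarithms over two adjacent rows and two adjacent columns. It is nonnegative for $\rho$ by (\ref{monge}). The term $\sigma ij$ adds $\sigma$, and the four errors subtract at most $\sigma$. Hence $\tilde\rho$ also satisfies (\ref{monge}).

In (\ref{B}), replace $\rho$ by $\tilde\rho$, and replace $\kappa$ and each $\log\mu_k$ by rationals within $\sigma$. For a suitable $\sigma=2^{-\poly}$, the resulting objective $\tilde B$ is within $\epsilon$ of $B$ on all codes. The minimization in Section~\ref{sec:red} uses only positivity of $\kappa$ and $\rho$, together with (\ref{monge}). It therefore minimizes $\tilde B$ exactly, using rationals of polynomial length. The Kraft sums are multiples of $D^{-M}$ and are not rounded.

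We now have, for each term of (\ref{split}), a code that minimizes it within $O(\epsilon)$. Evaluate the two values within $O(\epsilon)$ and return the code with the smaller estimate. By Lemma~\ref{edge}, it minimizes $A$ within $O(\epsilon)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BRC}
M.B.~Baer, F.~Rezaei, and C.D.~Charalambous, ``Minimum Redundancy Coding for Uncertain Sources,'' arXiv:1102.2678, 2011.

\bibitem{GG}
P.~Gawrychowski and T.~Gagie, ``Minimax Trees in Linear Time with Applications,'' {\em Proc.\ IWOCA}, 2009. arXiv:0812.2868.

\bibitem{CR}
C.D.~Charalambous and F.~Rezaei, ``Robust Coding for Uncertain Sources: A Minimax Approach,'' {\em Proc.\ IEEE Int.\ Symp.\ on Information Theory}, pp.~1539--1543, 2005.

\bibitem{Nath}
P.~Nath, ``On a Coding Theorem Connected with R\'enyi Entropy,'' {\em Information and Control}, vol.~29, pp.~234--242, 1975.

\bibitem{HKT}
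T.C.~Hu, D.J.~Kleitman, and J.K.~Tamaki, ``Binary Trees Optimum Under Various Criteria,'' {\em SIAM Journal on Applied Mathematics}, vol.~37, pp.~246--256, 1979.

\bibitem{Parker}
D.S.~Parker, Jr., ``Conditions for Optimality of the Huffman Algorithm,'' {\em SIAM Journal on Computing}, vol.~9, pp.~470--489, 1980.

\bibitem{Humblet}
P.A.~Humblet, ``Generalization of Huffman Coding to Minimize the Probability of Buffer Overflow,'' {\em IEEE Transactions on Information Theory}, vol.~27, pp.~230--232, 1981.

\bibitem{Baer}
M.B.~Baer, ``A General Framework for Codes Involving Redundancy Minimization,'' {\em IEEE Transactions on Information Theory}, vol.~52, pp.~344--349, 2006.

\bibitem{DS}
M.~Drmota and W.~Szpankowski, ``Precise Minimax Redundancy and Regret,'' {\em IEEE Transactions on Information Theory}, vol.~50, pp.~2686--2707, 2004.

\bibitem{CCL}
T.~Charalambous, C.D.~Charalambous, and S.~Loyka, ``Variable Length Lossless Coding for Variational Distance Class: An Optimal Merging Algorithm,'' arXiv:1202.0136, 2012.

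\bibitem{HJ}
R.J.~Hillestad and S.E.~Jacobsen, ``Linear Programs with an Additional Reverse Convex Constraint,'' {\em Applied Mathematics and Optimization}, vol.~6, pp.~257--269, 1980.

\bibitem{HN}
D.S.~Hochbaum and J.~Naor, ``Simple and Fast Algorithms for Linear and Integer Programs with Two Variables per Inequality,'' {\em SIAM Journal on Computing}, vol.~23, pp.~1179--1192, 1994.

\bibitem{HT}
R.~Hassin and A.~Tamir, ``Improved Complexity Bounds for Location Problems on the Real Line,'' {\em Operations Research Letters}, vol.~10, pp.~395--402, 1991.

\bibitem{JM}
D.B.~Johnson and T.~Mizoguchi, ``Selecting the $K$th Element in $X+Y$ and $X_1+X_2+\cdots+X_m$,'' {\em SIAM Journal on Computing}, vol.~7, pp.~147--153, 1978.

\bibitem{vL}
J.~van Leeuwen, ``On the Construction of Huffman Trees,'' {\em Proc.\ 3rd Int.\ Colloquium on Automata, Languages, and Programming}, pp.~382--410, 1976.

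\end{thebibliography}

\end{document}
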